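# A SHORT PROOF OF WEAK CONVERGENCE FOR THE DOUBLE INERTIAL RELAXED PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zou and Ye [Fixed Point Methods Optim., 2026, 3(1): 20–35] proved that their double inertial relaxed projection algorithm (DIRPA) converges weakly for solvable variational inequalities in Hilbert space. Their operator $F$ is pseudomonotone and Lipschitz continuous on the whole space, and $\|F(\cdot)\|$ is sequentially weakly lower semicontinuous. We give a short, self-contained proof of this theorem. One change of variable absorbs both inertial steps, and a sum of two squared distances is then eventually nonincreasing. No separate boundedness argument and no lemma on second-order recursions is needed. The inertial and relaxation parameters must stay in explicit intervals, which contain the original ones, but they need not be monotone. Like the original proof, ours requires the half-space parameter $\gamma$ to be nonnegative, and an example shows that this is necessary.

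**Keywords.** Variational inequalities, Double inertial step, Subgradient extragradient algorithm, Lyapunov function, Weak convergence.

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $C\subseteq\mathbb H$ is nonempty, closed and convex, and $F$ maps $\mathbb H$ into itself. The variational inequality (VI) asks for $x^*\in C$ with

$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $S$ for its set of solutions.

The extragradient algorithm of Korpelevich [1] solves (1.1) with two projections onto $C$ per iteration. Censor, Gibali and Reich [2] replaced the second one by a projection onto a half-space. Later variants added inertia in the sense of Polyak [3] and self-adaptive step-sizes; for the latter see, for example, [4]. Yao, Iyiola and Shehu [5] used two inertial steps, and Anh [6] enlarged the half-space. Zou and Ye [7] combined these ideas in DIRPA, whose outer iteration is

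$$\begin{cases}z^n=x^n+\delta_n(x^n-x^{n-1}),\\ \omega^n=x^n+\theta_n(x^n-x^{n-1}),\\ x^{n+1}=(1-\alpha_n)z^n+\alpha_nu^n.\end{cases}\tag{1.2}$$

Here $u^n$ is obtained from $\omega^n$ by one subgradient extragradient step. Their main result, [7, Theorem 3.10], is the weak convergence of $\{x^n\}$ to a solution, under the hypotheses recalled in Remark 3.3 below.

The proof in [7] follows a scheme that goes back to Alvarez and Attouch [8]; see also [9] and [10, Lemma 2.3]. For $p\in S$ and $\beta_n:=(1-\alpha_n)\delta_n+\alpha_n\theta_n$, it uses a quantity of the form

$$\|x^n-p\|^2-\beta_n\|x^{n-1}-p\|^2+B_n\|x^n-x^{n-1}\|^2.$$

The negative term leads to three separate arguments. Monotonicity of the parameters is used to show that the quantity decreases. A geometric recursion then bounds it from below. Finally, a lemma on second-order recursions shows that $\|x^n-p\|$ converges.

Iteration (1.2) has also been studied as a fixed point method, starting with Dong, Cho and Rassias [11]. The closest general result is due to Cortild and Peypouquet [12, Theorem 2.1]. It allows errors and a larger region of constant parameters than ours, but it requires a nondecreasing $\{\beta_n\}$ and an inequality linking consecutive parameters. Decreasing inertial parameters are treated in [13] for a nonlinear forward-backward method.

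In this paper we work instead with

$$E_n:=\|v^n-p\|^2+\|v^n-x^{n-1}\|^2,\qquad v^n:=x^n+s_n(x^n-x^{n-1}),\tag{1.3}$$

where $s_n=\beta_n(1+s_{n+1})$. With these weights, $v^{n+1}-v^n$ is a multiple of $u^n-\omega^n$. A single application of the Cauchy–Schwarz inequality then gives the descent of $E_n$. Since $E_n$ is a sum of squares, this one estimate replaces all three arguments above. It also needs no monotonicity of $\{\alpha_n\}$, $\{\delta_n\}$ or $\{\theta_n\}$: they may vary freely within the intervals of Assumption 3.2.

Several ingredients are borrowed. The numbers $1+s_n$ are the weights of Attouch and Cabot [14, 15]. Points such as $v^n$ are familiar from FISTA [16] and from the moving-average form of the heavy ball method [17, Lemma 7.3]. Lemma 3.8(1) is the estimate of [2, 7] with a slightly better constant, and Lemma 3.7 condenses the perturbation argument of Vuong [18]. Our contribution is the descent inequality for (1.3) in Lemma 3.8(2), together with the bound in Lemma 3.6 on which it rests. We have not found this inequality in the literature.

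Section 2 fixes the terminology. Section 3 states DIRPA and contains the whole proof. Section 4 gives two examples concerning the parameters.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

**Definition 2.1.** The mapping $F$ is called

1. *$L$-Lipschitz continuous*, where $L>0$, if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb H$;
2. *pseudomonotone* if, for all $x,y\in\mathbb H$, $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

A nonempty closed convex set $K\subseteq\mathbb H$ is weakly closed, and its metric projection $P_K$ satisfies (see [19])

$$\langle x-P_K(x),\,w-P_K(x)\rangle\le0,\quad\forall x\in\mathbb H,\ w\in K.\tag{2.1}$$

**Lemma 2.2** (Opial [20]). *Let $K\subseteq\mathbb H$ be nonempty. Suppose that $\|x^n-p\|$ converges for each $p\in K$ and that $K$ contains every weak sequential cluster point of $\{x^n\}$. Then $\{x^n\}$ converges weakly to a point of $K$.*

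*Proof.* The sequence is bounded, so it suffices to show that any two cluster points $p,p'$ coincide. Since $\|x^n-p\|^2-\|x^n-p'\|^2$ converges, so does $\langle x^n,p-p'\rangle$. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$, whence $p=p'$. □

## 3. Algorithm and Its Convergence Analysis

We begin with the algorithm of [7] and the hypotheses under which we analyse it.

**Algorithm 3.1** (DIRPA).

**Step 1.** Choose $x^0,x^1\in\mathbb H$, $\lambda_1>0$, $\mu\in(0,1)$ and $0\le\gamma<\frac{1-\mu^2}{2}$. Put $n:=1$.

**Step 2.** Define $z^n$ and $\omega^n$ by (1.2), and let

$$y^n=P_C(\omega^n-\lambda_nF(\omega^n)),\qquad
\lambda_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu\|\omega^n-y^n\|}{\|F(\omega^n)-F(y^n)\|},\lambda_n\Big\},&F(\omega^n)\ne F(y^n),\\[2mm] \lambda_n,&\text{otherwise.}\end{cases}$$

Stop if $x^n=\omega^n=y^n$.

**Step 3.** Let

$$T_n=\{w\in\mathbb H:\langle\omega^n-\lambda_nF(\omega^n)-y^n,w-y^n\rangle\le\gamma\|\omega^n-y^n\|^2\},$$

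$$u^n=P_{T_n}(\omega^n-\lambda_nF(y^n)),\qquad x^{n+1}=(1-\alpha_n)z^n+\alpha_nu^n.$$

**Step 4.** Increase $n$ by one and return to Step 2.

**Assumption 3.2.**

- (I) $C$ is nonempty, closed and convex.
- (II) $F$ is pseudomonotone and $L$-Lipschitz continuous on $\mathbb H$.
- (III) $S\ne\emptyset$.
- (IV) Whenever $w^n\rightharpoonup w$ in $\mathbb H$, we have $\|F(w)\|\le\liminf_n\|F(w^n)\|$.
- (V) $0\le\theta_n\le1$ for all $n$.
- (VI) There are $\varepsilon\ge2$ and $\alpha>0$ such that, for all $n$,

$$\alpha\le\alpha_n\le A:=\frac1{1+\varepsilon},\qquad0\le\delta_n\le D:=1-\sqrt{2/\varepsilon}.$$

**Remark 3.3.** Zou and Ye assume (I)–(IV) and a stronger form of (V)–(VI). They require all three sequences to be nondecreasing, $\varepsilon>2$, $\alpha_n<A$ and

$$\delta_n\le\min\Big\{\frac{t\varepsilon}{(1+\varepsilon)(1-\alpha)},\ tD,\ \theta_1\Big\}\quad\text{for some }t\in(0,1).$$

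They also take $\gamma<\frac{1-\mu}2$, which implies $\gamma<\frac{1-\mu^2}2$. The condition $\gamma\ge0$ is not displayed in their algorithm, but their inclusion $C\subseteq T_n$ in [7, Remark 3.5] relies on it, and the theorem is false without it (Example 4.1). Thus Theorem 3.9 below contains [7, Theorem 3.10].

**Remark 3.4.** By (2.1) and $\gamma\ge0$, the closed convex set $T_n$ contains $C$, so $u^n$ is well defined. If the algorithm stops, then (2.1) gives $x^n\in S$. From now on we consider an infinite run.

**Remark 3.5.** The sequence $\{\lambda_n\}$ is nonincreasing, and $\lambda_n\ge\min\{\lambda_1,\mu/L\}$ by induction. It therefore has a positive limit, so that $\mu_n:=\mu\lambda_n/\lambda_{n+1}\to\mu$. The definition of $\lambda_{n+1}$ gives

$$\lambda_n\|F(\omega^n)-F(y^n)\|\le\mu_n\|\omega^n-y^n\|.\tag{3.1}$$

We now define the weights in (1.3). With $\beta_n=(1-\alpha_n)\delta_n+\alpha_n\theta_n$, put

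$$s_n:=\beta_n+\beta_n\beta_{n+1}+\beta_n\beta_{n+1}\beta_{n+2}+\cdots,$$

$$\kappa_n:=\alpha_n(1+s_{n+1}),\qquad\rho_n:=(1-\alpha_n)\delta_n(1+s_{n+1}).$$

**Lemma 3.6.** *Under Assumption 3.2(V)–(VI), the sequence $\{s_n\}$ is bounded, and*

$$s_n=\rho_n+\kappa_n\theta_n,\qquad\rho_n\ge0,\qquad\kappa_n\ge\alpha,\qquad\kappa_n(1+\rho_n)\le\tfrac12.\tag{3.2}$$

*Proof.* Let $M:=\frac1{(1-A)(1-D)}$. We have $\beta_n\ge0$ and $1-\beta_n\ge(1-\alpha_n)(1-\delta_n)\ge1/M$. Comparison with a geometric series gives $1\le1+s_n\le M$. The first relation in (3.2) is the identity $s_n=\beta_n(1+s_{n+1})$, and the next two are immediate. Since $A\le\frac13$, we have $\alpha_n(1-\alpha_n)\le A(1-A)$, and so

$$\kappa_n+\kappa_n\rho_n\le AM+A(1-A)DM^2=\frac{A}{(1-A)(1-D)^2}=\frac12.\qquad\square$$

**Lemma 3.7.** *Let Assumption 3.2(I), (II) and (IV) hold. If $\omega^n\rightharpoonup z$ and $\omega^n-y^n\to0$ along a subsequence, then $z\in S$.*

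*Proof.* All limits in $n$ are taken along the subsequence. Since $y^n\rightharpoonup z$, we have $z\in C$. If $F(z)=0$ we are done, so by (IV) we may assume that $\|F(\omega^n)\|$ is bounded away from zero.

Fix $w\in C$. By (2.1) and the definition of $y^n$,

$$\langle F(\omega^n),\omega^n-w\rangle\le\big\langle F(\omega^n)+\lambda_n^{-1}(y^n-w),\ \omega^n-y^n\big\rangle.$$

The right side tends to zero, because its first factor is bounded by (II) and Remark 3.5. Hence

$$w^n:=w+\frac{\max\{0,\langle F(\omega^n),\omega^n-w\rangle\}}{\|F(\omega^n)\|^2}\,F(\omega^n)\to w.$$

By construction $\langle F(\omega^n),w^n-\omega^n\rangle\ge0$, so pseudomonotonicity gives $\langle F(w^n),w^n-\omega^n\rangle\ge0$. As $F(w^n)\to F(w)$ strongly, we obtain $\langle F(w),w-z\rangle\ge0$ for every $w\in C$.

We finish with Minty's argument. Given $y\in C$, take $w=z+\tau(y-z)$ with $\tau\in(0,1)$, divide by $\tau$ and let $\tau\downarrow0$. This yields $\langle F(z),y-z\rangle\ge0$. □

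The next lemma has one estimate for the projections and one for the inertial steps.

**Lemma 3.8.** *Let Assumption 3.2 hold, let $p\in S$, and define $E_n$ by (1.3). Then, for every $n\ge1$,*

1. $\|u^n-p\|^2-\|\omega^n-p\|^2\le-(1-\mu_n^2-2\gamma)\|\omega^n-y^n\|^2$;
2. $E_{n+1}-E_n\le\kappa_n\big(\|u^n-p\|^2-\|\omega^n-p\|^2\big)-\frac12\|x^n-x^{n-1}\|^2$.

*Proof.* We fix $n$ and omit it as an index, except in $\mu_n$, $E_n$, $x^n$ and $v^n$.

1. We have

$$\begin{aligned}\langle\omega-\lambda F(y)-u,\,p-u\rangle&\le0,\\ \langle\lambda F(y),\,p-y\rangle&\le0,\\ \langle\omega-\lambda F(\omega)-y,\,u-y\rangle&\le\gamma\|\omega-y\|^2.\end{aligned}$$

The first line is (2.1), since $p\in T$. The second follows from $p\in S$, $y\in C$ and pseudomonotonicity. The third says that $u\in T$. Adding them gives

$$\langle\omega-u,p-u\rangle+\langle\omega-y,u-y\rangle\le\lambda\langle F(\omega)-F(y),u-y\rangle+\gamma\|\omega-y\|^2.$$

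Twice the left side equals $\|u-p\|^2-\|\omega-p\|^2+\|\omega-y\|^2+\|u-y\|^2$. By (3.1), twice the right side is at most $(\mu_n^2+2\gamma)\|\omega-y\|^2+\|u-y\|^2$. This proves (1).

2. Put $q:=x^n-p$, $d:=x^n-x^{n-1}$ and $g:=u-x^n$. By (1.2), $x^{n+1}-x^n=(1-\alpha_n)\delta_nd+\alpha_ng$. Multiplying by $1+s_{n+1}$, we get

$$e:=v^{n+1}-x^n=\rho d+\kappa g.$$

Thus

$$E_n=\|q+sd\|^2+(1+s)^2\|d\|^2,\qquad E_{n+1}=\|q+e\|^2+\|e\|^2.$$

By (3.2), we have $e-sd=\kappa(g-\theta d)$ and $0\le\rho\le s$. The Cauchy–Schwarz inequality and the last bound in (3.2) give

$$2\|e\|^2\le2(1+\rho)\big(\rho\|d\|^2+\kappa^2\|g\|^2\big)\le2s(1+s)\|d\|^2+\kappa\|g\|^2.$$

Consequently,

$$\begin{aligned}E_{n+1}-E_n&=2\kappa\langle q,g-\theta d\rangle+2\|e\|^2-\big(1+2s(1+s)\big)\|d\|^2\\ &\le2\kappa\langle q,g-\theta d\rangle+\kappa\|g\|^2-\|d\|^2\\ &=\kappa\big(\|q+g\|^2-\|q+\theta d\|^2\big)-(1-\kappa\theta^2)\|d\|^2.\end{aligned}$$

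Since $q+g=u-p$, $q+\theta d=\omega-p$ and $\kappa\theta^2\le\frac12$, this proves (2). □

**Theorem 3.9.** *Under Assumption 3.2, every infinite sequence $\{x^n\}$ produced by Algorithm 3.1 converges weakly to a point of $S$.*

*Proof.* Fix $p\in S$ and $0<c<1-\mu^2-2\gamma$. Since $\mu_n\to\mu$ and $\kappa_n\ge\alpha$, Lemma 3.8 shows that, for all large $n$,

$$E_{n+1}+\tfrac12\|x^n-x^{n-1}\|^2+\alpha c\|\omega^n-y^n\|^2\le E_n.$$

As $E_n\ge0$, it follows that $E_n$ converges, that $x^n-x^{n-1}\to0$ and that $\omega^n-y^n\to0$.

Because $\{s_n\}$ and $\{\theta_n\}$ are bounded, the vectors $v^n-x^n$, $v^n-x^{n-1}$ and $\omega^n-x^n$ all tend to zero. By (1.3), $\|x^n-p\|$ therefore converges to $(\lim_nE_n)^{1/2}$. Moreover, every weak sequential cluster point of $\{x^n\}$ is also one of $\{\omega^n\}$, and so lies in $S$ by Lemma 3.7. Lemma 2.2 with $K=S$ completes the proof. □

## 4. Examples

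The algorithm is unchanged, so we refer to [7] for numerical experiments. The two examples below concern only the range of the parameters.

**Example 4.1.** The conclusion can fail for every $\gamma<0$, even when all iterates are defined. Take $\mathbb H=\mathbb R$, $C=[0,\infty)$ and $F\equiv1$. Then (I)–(IV) hold and $S=\{0\}$. Let $\lambda_1=1$, so that $\lambda_n\equiv1$, and let

$$x^0=x^1=a:=\frac1{1-\gamma}\in(0,1).$$

Suppose that $x^{n-1}=x^n=a$. Then $z^n=\omega^n=a$ and $y^n=0$, so the algorithm does not stop. Since $a-1=\gamma a<0$,

$$T_n=\{w:\gamma aw\le\gamma a^2\}=[a,\infty),\qquad u^n=P_{T_n}(a-1)=a.$$

Hence $x^n=a\notin S$ for all $n$, whatever the values of $\alpha_n$, $\delta_n$ and $\theta_n$.

**Example 4.2.** The experiments in [7] use $\mu=0.9$ and $\alpha_n=0.2903$. For these values, Theorem 3.9 with $\varepsilon=2.44$ allows any $\gamma\in[0,0.095)$ and arbitrary sequences $\theta_n\in[0,1]$ and $\delta_n\in[0,0.09]$. In particular, the inertia may be switched off at any iteration and switched on again, by a rule that depends on the iterates. The weights $s_n$ involve future parameters, but this causes no difficulty, since they appear only in the proof.

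## 5. Conclusion

We have reproved the weak convergence theorem of Zou and Ye from one descent inequality for the sum of squares (1.3). The assumptions on $C$ and $F$ are theirs, the admissible parameter intervals are larger, and the parameter sequences need not be monotone. The proof of Lemma 3.8(2) uses only (1.2) and Assumption 3.2(V)–(VI), so that inequality remains available when $u^n$ is produced by another method.
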